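# Strong convergence of an explicit hybrid method for nonspreading mappings and hemicontinuous pseudomonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite family of nonspreading mappings and a finite or countable family of variational inequality problems that have a common solution in a real Hilbert space. We give a hybrid method that converges strongly to the common solution nearest to the starting point. The operators need only be pseudomonotone and upper sign-continuous. This includes all monotone hemicontinuous operators, which may be neither continuous nor locally bounded. The method uses values of the mappings and exact metric projections, and no resolvents. We also show that upper sign-continuity cannot be omitted: on a certain bounded set in $\ell^2$, no deterministic method based on operator values converges for all solvable monotone problems.

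**Keywords:** nonspreading mapping; pseudomonotone operator; hemicontinuity; hybrid method; Minty's lemma

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:C\to C$. The mapping $T$ is called

- *nonspreading* [2] if $2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2$ for all $x,y\in C$;
- *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for all $x\in C$, $z\in F(T)$;
- *fixed point closed* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

For $A:C\to H$ and a closed convex set $K\subset C$, put
$$VI(K,A)=\{p\in K:\langle Ap,x-p\rangle\ge0\ \text{ for all }x\in K\}.$$
The operator $A$ is called

- *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y\in C$, and *monotone* if this holds with $\kappa=0$;
- *pseudomonotone* [3] if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;
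- *hemicontinuous* if its restriction to each segment of $C$ is continuous into the weak topology;
- *upper sign-continuous* [4] if $\langle Ay,x-y\rangle\ge0$ whenever $\langle A(y+t(x-y)),x-y\rangle\ge0$ for all $t\in(0,1)$.

Monotone operators are pseudomonotone, and hemicontinuous operators are upper sign-continuous.

In 2012, Kangtunyakarn [1] applied the hybrid method of Takahashi, Takeuchi and Kubota [5] to obtain the following result. The $S$-mapping is recalled in Definition 2.2.

**Theorem 1.1** *For $i=1,\dots,N$, let $T_i:C\to C$ be nonspreading, let $A_i:C\to H$ be $\kappa_i$-inverse strongly monotone, and put $G_i=P_C(I-\lambda A_i)$ with $0<\lambda<2\kappa_i$. Assume that $\mathfrak F=\bigcap_iF(T_i)\cap\bigcap_iVI(C,A_i)\neq\emptyset$, and let $S$ be an $S$-mapping of $T_1,\dots,T_N$. Starting from $x_1\in C_1=C$, define*
$$\begin{cases}
y_n=\alpha_nx_n+\beta_nSx_n+\gamma_n\sum_{i=1}^N\delta_n^iG_ix_n,\\
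C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x_1,
\end{cases}$$
*where $\alpha_n,\beta_n,\gamma_n\in[a,b]\subset(0,1)$ have sum $1$, and the $\delta_n^i$ are convex weights with $\delta_n^i\to\delta^i\in(0,1)$. Then $x_n\to P_{\mathfrak F}x_1$.*

In 2018, Takahashi [6] treated demimetric mappings in place of nonspreading ones, still with inverse strongly monotone operators. The known methods for larger classes of operators are of two kinds.

*Explicit methods* use values of the operators. Nadezhkina and Takahashi [7] and Censor, Gibali, Reich and Sabach [8] treat monotone Lipschitz operators. Line-search methods [9–11] dispense with the Lipschitz condition, and some of them relax monotonicity. They rely on norm continuity or on boundedness on bounded sets. Bruck's regularized iteration [12] requires the operator values along the iteration to be bounded.

*Implicit methods* reach hemicontinuous monotone operators, as in Combettes and Hirstoaga [13]. See also the recent hybrid scheme of Uba [14] for countably many continuous monotone operators. These methods use resolvents, so each step solves another variational inequality exactly.

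We give an explicit method for all pseudomonotone upper sign-continuous operators (Theorem 3.1). These are exactly the operators for which Minty's lemma holds on every segment of $C$. The theorem contains Theorem 1.1. To our knowledge, it is new even for a single monotone hemicontinuous operator. The method stores all its test points and combines them exhaustively, and we claim no rate of convergence. Theorem 3.5 shows that monotonicity alone is not enough for any deterministic explicit method.

The difficulty arises when $C$ has empty interior. A monotone operator is locally bounded at interior points of its domain [15], but need not be so elsewhere. The usual passage to the limit can then fail even along a norm convergent sequence (Example 2.5). We replace it by a form of Minty's lemma in which the test points range over an arbitrary dense set (Lemma 2.6), together with a reduction to invariant subsets (Lemma 2.7).

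Several ingredients have precedents. The cutting half-spaces come from Minty's lemma [16] and are used, for example, in [17]. Category arguments for monotone operators on sets without interior appear in Verona and Verona [18]. Luc [19] uses segment-dense sets in existence theory. Searching the convex hull of earlier points is the idea of simplicial decomposition [20]. The proof of Theorem 3.5 uses a resisting oracle in the manner of Nemirovski and Yudin [21].

## 2 Preliminaries

We begin with standard properties of the metric projection.

**Lemma 2.1** *Let $K\subset H$ be nonempty, closed and convex. Then $P_K$ is nonexpansive, and*
$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2\qquad(x\in H,\ z\in K).$$

If $Q:C\to C$ is quasi-nonexpansive, then
$$F(Q)=\bigcap_{x\in C}\{z\in C:\|Qx-z\|\le\|x-z\|\}$$
is closed and convex. Expanding the square gives
$$\|x-Qx\|^2\le2\langle x-Qx,x-z\rangle\qquad(x\in C,\ z\in F(Q)).\tag{2.1}$$

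**Definition 2.2** (See [22]) Let $T_1,\dots,T_N:C\to C$. For each $j$, let $\alpha_1^j,\alpha_2^j>0$ and $\alpha_3^j\ge0$ have sum $1$. Put $U_0=I$ and
$$U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI\qquad(j=1,\dots,N).$$
We call $S=U_N$ an *$S$-mapping* of $T_1,\dots,T_N$.

The next lemma is essentially contained in [1].

**Lemma 2.3** *Let $T_1,\dots,T_N$ be nonspreading mappings with a common fixed point. Then each $T_j$ and $S$ are quasi-nonexpansive and fixed point closed, and $F(S)=\bigcap_jF(T_j)$.*

*Proof* Taking $y\in F(T_j)$ in the definition shows that $T_j$ is quasi-nonexpansive. If $x_n\to x$ and $T_jx_n\to x$, the nonspreading inequality for $x_n$ and $x$ gives $2\|x-T_jx\|^2\le\|x-T_jx\|^2$ in the limit. So $T_j$ is fixed point closed.

Let $z\in\bigcap_jF(T_j)\subset F(S)$ and put $\Delta_j(x)=\|x-z\|^2-\|U_jx-z\|^2$. The identity for the squared norm of a convex combination gives
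$$\Delta_j(x)\ge(\alpha_1^j+\alpha_2^j)\Delta_{j-1}(x)+\alpha_1^j\alpha_2^j\|T_jU_{j-1}x-U_{j-1}x\|^2.$$
Since $\Delta_0=0$, there is $c>0$ such that
$$\Delta_N(x)\ge c\sum_{j=1}^N\|T_jU_{j-1}x-U_{j-1}x\|^2\qquad(x\in C).\tag{2.2}$$
Suppose that $x_n\to x$ and $x_n-Sx_n\to0$. Then $\Delta_N(x_n)\to0$. By (2.2) and induction on $j$, we get $x\in F(T_j)$ and $U_jx_n\to x$ for all $j$. Thus $S$ is fixed point closed. Constant sequences give $F(S)=\bigcap_jF(T_j)$, and (2.2) then shows that $S$ is quasi-nonexpansive. □

Given $A:C\to H$ and $a,y\in C$, we write
$$a\prec y\quad\Longleftrightarrow\quad\langle Aa,y-a\rangle>0.$$
This relation need not be transitive. For fixed $a$, it says that $y$ lies in an open half-space, so **it persists under small changes of the right-hand point**. By contraposition, pseudomonotonicity and upper sign-continuity read, respectively,
$$a\prec y\ \Longrightarrow\ \langle Ay,a-y\rangle<0,\tag{P}$$
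$$\langle Ay,a-y\rangle<0\ \Longrightarrow\ y+t(a-y)\prec y\ \text{ for some }t\in(0,1).\tag{U}$$
They immediately give Minty's lemma.

**Lemma 2.4** *Let $A$ satisfy (P) and (U), and let $K\subset C$ be closed and convex. Then*
$$VI(K,A)=\{p\in K:\langle Aa,p-a\rangle\le0\ \text{ for all }a\in K\}.\tag{2.3}$$
*In particular, $VI(K,A)$ is closed and convex.*

Conversely, (2.3) for $K=[y,a]$ gives (P), and (2.3) for $K=[y,(y+a)/2]$ gives (U).

**Example 2.5** Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, write $x^{(k)}=\langle x,e_k\rangle$, and put
$$C=\Big\{x:\ x^{(k)}\ge0\text{ for all }k,\ \sum_kkx^{(k)}\le1\Big\},$$
$$Ax=-e_1+\sum_{k\ge2}\big(4kx^{(k)}+x^{(1)}-3\big)_+(4ke_k+e_1).$$
The $k$th term vanishes unless $kx^{(k)}>2/3$. So at most one term is nonzero at any point, and at most two terms occur on any segment. Each term is monotone and continuous. Hence $A$ is monotone and hemicontinuous. Also $e_1\in VI(C,A)$.

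For $u_k=e_k/k$ with $k\ge2$, we have $Au_k=4ke_k$. Therefore
$$\|u_k-P_C(u_k-\lambda Au_k)\|\le1/k\qquad\text{for every }\lambda>0.$$
Thus $u_k\to0$ and the residuals tend to zero. Nevertheless $0\notin VI(C,A)$, because $A0=-e_1$.

The following lemma is our main tool. It implies that in (2.3) the point $a$ may be restricted to any dense subset of $K$.

**Lemma 2.6** *Let $A$ satisfy (P) and (U). Let $K\subset C$ be closed and convex, and let $D$ be a dense subset of $K$. If $r,p\in K$ and $r\prec p$, then every neighborhood of $r$ contains a point $v\in D$ with $v\prec p$.*

*Proof* Put
$$B=\{y\in K:y\prec p\},\qquad K_p=\{(1-\tau)k+\tau p:\ k\in K,\ 0<\tau<1\}.$$
If $y\in K_p$, $c\in K$ and $0\le h<1$, then $y+h(c-y)\in K_p$. Moreover, by (P),
$$b\in B,\quad u=b+\tau(p-b),\quad0<\tau<1\quad\Longrightarrow\quad b\prec u\ \text{ and }\ u\in B\cap K_p.\tag{2.4}$$
Let $\Omega$ be an open neighborhood of $r$. We shall find a nonempty relatively open subset of $K$ inside $B\cap\Omega$.

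*Step 1. If $y\in B\cap K_p$ and $c\in K$, then $y_h=y+h(c-y)\in B$ for all small $h>0$.*

Write $y=(1-\tau)k+\tau p$ as in the definition of $K_p$. Put $d=k-y$, $e=c-y$ and $\mu=(1-\tau)/\tau$. Then $y-p=\mu d$, so $\langle Ay,d\rangle<0$. Choose $\varepsilon>0$ with $\langle Ay,d+\varepsilon e\rangle<0$.

The points $y+d$ and $y+(d+\varepsilon e)/(1+\varepsilon)$ belong to $K$. By (U), there are $s,t>0$ such that
$$y+sd\prec y,\qquad y+t(d+\varepsilon e)\prec y.$$
For small $h$, both relations hold with $y_h$ on the right. By (P), the affine function $\theta\mapsto\langle Ay_h,d+\theta e\rangle$ is then negative at $\theta=-h/s$ and at $\theta=\varepsilon-h/t$. For small $h$, the number $h/\mu$ lies between these two values. Since $y_h-p=\mu d+he$, we obtain $\langle Ay_h,y_h-p\rangle<0$, that is, $y_h\in B$.

*Step 2. A category argument.*

The open set $\Omega_0=\{y\in\Omega:\langle Ar,y-r\rangle>0\}$ meets $B$, by (2.4) with $b=r$. For $n\in\mathbb N$, let $O_n$ be the set of all $y\in K$ for which there exist $a\in K$ and $s>0$ with
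$$a\prec y,\qquad\|s(a-y)-(y-r)\|<1/n.$$
Each $O_n$ is relatively open in $K$. If $y\in O_n\cap\Omega_0$, two applications of (P) give
$$0<\langle Ay,y-r\rangle\le s\langle Ay,a-y\rangle+\frac{\|Ay\|}{n}<\frac{\|Ay\|}{n}.$$
Hence no point of $\Omega_0$ lies in every $O_n$.

The set $Z=\overline B\cap\Omega_0$ is a nonempty open subset of the complete metric space $\overline B$. It is covered by its relatively closed subsets $Z\setminus O_n$. By Baire's theorem, there are $n\in\mathbb N$ and an open set $V\subset\Omega_0$ such that
$$B\cap V\neq\emptyset,\qquad\overline B\cap V\cap O_n=\emptyset.\tag{2.5}$$

*Step 3. There is an open ball $V'\subset V$, centered at a point $w\in B\cap K_p$, such that $\overline B\cap V'\subset B$.*

Take $b\in B\cap V$, and choose $\tau\in(0,1)$ so that $u=b+\tau(p-b)\in V$. By (2.4) and Step 1, for some small $\sigma\in(0,1)$ the point $w=(1-\sigma)u+\sigma r$ satisfies
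$$w\in B\cap K_p\cap V,\qquad b\prec w.$$
Let $V'\subset V$ be an open ball with center $w$ and radius less than $\sigma/n$, so small that $b\prec y$ for all $y\in K\cap V'$.

Let $y\in(K\cap V')\setminus B$. Then $\langle Ay,p-y\rangle\le0$, and $\langle Ay,b-y\rangle<0$ by (P). Hence $\langle Ay,u-y\rangle<0$. By (U), we have $a=y+t(u-y)\prec y$ for some $t\in(0,1)$. With $s=(1-\sigma)/(\sigma t)$,
$$s(a-y)-(y-r)=\frac{w-y}{\sigma}.$$
So $y\in O_n$, and (2.5) gives $y\notin\overline B$. This proves Step 3.

*Step 4. $K\cap V'\subset B$.*

Let $c\in K\cap V'$. The set $\{h\in[0,1]:w+h(c-w)\in B\}$ contains $0$ and is closed by Step 3. By Step 1, its largest element cannot be less than $1$. Thus $c\in B$.

Finally, $D$ meets the nonempty relatively open set $K\cap V'\subset B\cap\Omega$. □

Our method explores only a subset $K$ of $C$. The next lemma shows that this is enough.

**Lemma 2.7** *Let $A$ satisfy (P) and (U). Let $K\subset C$ be nonempty, closed and convex, and let $D$ be a dense subset of $K$. Suppose that*
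$$P_C\big(x-\tfrac1mAv\big)\in K\qquad(x\in K,\ v\in D,\ m\in\mathbb N).\tag{2.6}$$
*Then $VI(K,A)\subset VI(C,A)$.*

*Proof* The set
$$\Gamma=\{(q,r)\in K\times C:\langle Av,q-r\rangle\le0\ \text{ for all }v\in D\}$$
is convex and contains $(y,y)$ for every $y\in K$. Let $r\in C$, $q=P_Kr$ and $v\in D$. By (2.6) and the nonexpansiveness of $P_C$,
$$\|q-r\|\le\big\|P_C\big(q-\tfrac1mAv\big)-r\big\|\le\big\|q-r-\tfrac1mAv\big\|.$$
So $\langle Av,q-r\rangle\le\|Av\|^2/(2m)$ for every $m$, and therefore
$$(P_Kr,r)\in\Gamma\qquad(r\in C).\tag{2.7}$$

*Step 1. There are no $(q,r)\in\Gamma$ and $y\in K$ with $r\prec y\prec q$.*

Otherwise, Lemma 2.6 gives a point $v\in D$ with $v\prec q$, so close to $y$ that $r\prec v$. By (P),
$$\langle Av,q-v\rangle>0>\langle Av,r-v\rangle,$$
which contradicts $(q,r)\in\Gamma$.

*Step 2. $\langle Aq,r-q\rangle\ge0$ for all $(q,r)\in\Gamma$.*

Suppose that this fails for some pair. By (U) and the convexity of $\Gamma$, we may move $r$ toward $q$ and assume that $r\prec q$. By density, choose $v\in D$ with $r\prec v$. For $t\in[0,1]$, put
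$$q_t=q+t(v-q),\qquad r_t=r+t(v-r).$$
Then $(q_t,r_t)\in\Gamma$ and $r\prec q_t$. Let
$$J=\{t\in[0,1]:\langle Aq_t,v-q\rangle>0\}.$$
We have $1\in J$, since $\langle Av,v-q\rangle\ge\langle Av,v-r\rangle>0$. If $t\in J$ and $t>0$, then (U), applied with $y=q_t$ and $a=q$, gives a smaller element of $J$. Hence $\tau=\inf J$ satisfies $\tau<1$, and either $\tau=0$ or $\tau\notin J$. In both cases (P) gives
$$\langle Aq_\tau,r_\tau-q_\tau\rangle=(1-\tau)\langle Aq_\tau,r-q_\tau\rangle+\tau(1-\tau)\langle Aq_\tau,v-q\rangle<0.$$

Choose $s\in(\tau,1)$ with $\langle Aq_\tau,r_s-q_\tau\rangle<0$. By (U), there is $\theta\in(0,1)$ such that
$$r'=q_\tau+\theta(r_s-q_\tau)\prec q_\tau.$$
With $s'=\tau+\theta(s-\tau)>\tau$, we have
$$(q_{s'},r')=(1-\theta)(q_\tau,q_\tau)+\theta(q_s,r_s)\in\Gamma.$$
For $t\in J$ sufficiently close to $\tau$, we get $r'\prec q_t\prec q_{s'}$. This contradicts Step 1.

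*Step 3. Conclusion.*

Suppose that $p\in VI(K,A)\setminus VI(C,A)$. By Lemma 2.4, there is $r\in C$ with $r\prec p$. Put
$$y=p+s(P_Kr-p),\qquad r'=p+s(r-p),$$
where $s\in(0,1)$ is so small that $r\prec y$. By (2.7) and convexity, $(y,r')\in\Gamma$. But (P) and Lemma 2.4 on $K$ give
$$\langle Ay,r'-y\rangle=s\langle Ay,r-y\rangle+(1-s)\langle Ay,p-y\rangle<0,$$
contrary to Step 2. □

## 3 Main results

Let $\mathcal I$ be $\{1,\dots,N\}$ or $\mathbb N=\{1,2,\dots\}$. A *control* is a sequence $(i_n,j_n,k_n,l_n,m_n)$ that takes every value in $\mathcal I\times\mathbb N^4$ at least once and satisfies $j_n,k_n,l_n\le n$. For example, let the five entries be one plus the exponents of $2,3,5,7,11$ in $n$, with $i_n$ truncated at $N$ if $\mathcal I$ is finite.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $i\in\mathcal I$, let $A_i:C\to H$ be pseudomonotone and upper sign-continuous. Let $Q_1,\dots,Q_M:C\to C$ be quasi-nonexpansive, fixed point closed mappings with a common fixed point. Put*
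$$\mathfrak F=\bigcap_{\nu=1}^MF(Q_\nu)\cap\bigcap_{i\in\mathcal I}VI(C,A_i).$$
*Let $\alpha_n,\beta_n^1,\dots,\beta_n^M\ge0$ have sum $1$, with $\limsup_n\beta_n^\nu>0$ for each $\nu$. Fix a control. Starting from $x_1\in C_1=C$, define*
$$\begin{cases}
v_{2n-1}=x_n,\qquad g_n=A_{i_n}v_{l_n},\\[2pt]
v_{2n}=P_C\big(\tfrac12(v_{j_n}+v_{k_n})-\tfrac1{m_n}g_n\big),\\[2pt]
y_n=\alpha_nx_n+\sum_{\nu=1}^M\beta_n^\nu Q_\nu x_n,\\[2pt]
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|,\ \langle g_n,z-v_{l_n}\rangle\le0\},\\[2pt]
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{3.1}$$
*Then the following hold.*

(i) *If $\mathfrak F\ne\emptyset$, then $\{x_n\}$ is well defined and converges strongly to $P_{\mathfrak F}x_1$.*

(ii) *If $\mathfrak F=\emptyset$, then either some $C_n$ is empty or $\|x_n\|\to\infty$.*

*Proof* Each $C_{n+1}$ is obtained from $C_n$ by imposing two affine inequalities, so it is closed and convex. Points of $\mathfrak F$ satisfy the first inequality by quasi-nonexpansiveness and the second by Lemma 2.4. Hence the closed convex set $\mathfrak F$ lies in every $C_n$ that is constructed. In case (i), the iteration is therefore well defined, and
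$$\|x_n-x_1\|\le\|P_{\mathfrak F}x_1-x_1\|.\tag{3.2}$$

Assume now that all $C_n$ are nonempty. By Lemma 2.1,
$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2\qquad(m\ge n).$$
Thus $\|x_n-x_1\|$ is nondecreasing. Either it tends to infinity, or $\{x_n\}$ is Cauchy and converges to a point $p\in\bigcap_nC_n$. We shall prove that $p\in\mathfrak F$ in the latter case. This gives (ii), and together with (3.2) it gives (i).

First, we treat the mappings $Q_\nu$. Since $p\in C_{n+1}$, we have $\|x_n-y_n\|\le2\|x_n-p\|\to0$. For $z\in\bigcap_\nu F(Q_\nu)$, inequality (2.1) gives
$$\sum_{\nu=1}^M\beta_n^\nu\|x_n-Q_\nu x_n\|^2\le2\langle x_n-y_n,x_n-z\rangle\to0.$$
So for each $\nu$, we have $x_n-Q_\nu x_n\to0$ along a subsequence. Hence $p\in F(Q_\nu)$.

Next, put $D=\{v_n:n\in\mathbb N\}$ and $K=\overline D\subset C$. Since $D$ contains every $x_n$, we have $p\in K$. By the definition of a control,
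$$P_C\big(\tfrac12(a+b)-\tfrac1mA_iv\big)\in D\qquad(a,b,v\in D,\ i\in\mathcal I,\ m\in\mathbb N).\tag{3.3}$$
Letting $m\to\infty$ gives $\frac12(a+b)\in K$. The closed set $K$ is therefore midpoint convex, and hence convex. Taking $a=b$ in (3.3) and using the continuity of $P_C$, we see that (2.6) holds for every $A_i$.

Finally, fix $i\in\mathcal I$. Every pair $(i,l)$ occurs as some $(i_n,l_n)$, and $p\in\bigcap_nC_n$. So
$$\langle A_iv,p-v\rangle\le0\qquad(v\in D).$$
By Lemma 2.6, this inequality holds for all $v\in K$. Lemma 2.4 gives $p\in VI(K,A_i)$, and Lemma 2.7 gives $p\in VI(C,A_i)$. Thus $p\in\mathfrak F$. □

**Remark 3.2**

(a) Theorem 1.1 is a special case. Take $S,G_1,\dots,G_N$ as the mappings $Q_\nu$, with weights $\beta_n$ and $\gamma_n\delta_n^i$, and let the operators in (3.1) be zero. The hypotheses hold by Lemma 2.3, since each $G_i$ is nonexpansive and its fixed points are the solutions of the $i$th variational inequality (see [1]). The two iterations then coincide.

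(b) Each step of (3.1) evaluates only one of the operators $A_i$, at one point. The proof remains valid if $C_{n+1}$ is also intersected with any closed convex set containing $\mathfrak F$. So cuts from extragradient or line-search steps may be added.

(c) The $\limsup$ condition on the weights follows Kimura and Takahashi [23]. Alternatives such as (ii) are known for Haugazeau-type methods [24].

Taking $M=1$ and $Q_1=S$, we obtain the following from Lemma 2.3.

**Corollary 3.3** *Let $T_1,\dots,T_N:C\to C$ be nonspreading, and let $S$ be an $S$-mapping of them. For $i\in\mathcal I$, let $A_i:C\to H$ be pseudomonotone and upper sign-continuous, for instance monotone and hemicontinuous. Assume that $\mathfrak F=\bigcap_jF(T_j)\cap\bigcap_iVI(C,A_i)\ne\emptyset$. In (3.1), take*
$$y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\qquad\alpha_n\in[0,1],\quad\liminf_n\alpha_n<1.$$
*Then $x_n\to P_{\mathfrak F}x_1$.*

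A mapping $R:C\to C$ is *pseudocontractive* if $I-R$ is monotone. Testing the variational inequality at $x=Rp$ shows that $VI(C,I-R)=F(R)$. With $M=1$ and $Q_1=I$, this gives an explicit iteration for pseudocontractions that need not be continuous.

**Corollary 3.4** *For $i\in\mathcal I$, let $R_i:C\to C$ be hemicontinuous and pseudocontractive, with $\mathfrak F=\bigcap_iF(R_i)\ne\emptyset$. Then the sequence (3.1), with $A_i=I-R_i$ and $y_n=x_n$, converges strongly to $P_{\mathfrak F}x_1$.*

We end by showing that no change of algorithm allows upper sign-continuity to be omitted. Fix $C$. A *deterministic method* consists of arbitrary rules that choose a query $v_n\in C$ from $Av_1,\dots,Av_{n-1}$ and an output $x_n\in H$ from $Av_1,\dots,Av_n$. Repeating outputs allows any finite number of evaluations per iteration.

**Theorem 3.5** *Index the coordinates of $\ell^2$ by $k=0,1,2,\dots$, and let*
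$$C=\{x\in\ell^2:\|x\|\le2,\ 0\le x^{(k)}\le1\text{ for all }k\}.$$
*For every deterministic method, there is a monotone operator $A:C\to\ell^2$ with the following properties:*

(i) *$VI(C,A)\neq\emptyset$, and (2.3) holds for $K=C$;*

(ii) *the outputs $x_n$ do not converge, even weakly, to a point of $VI(C,A)$.*

*Proof* Put $\sigma_j=0$ for even $j\ge0$ and $\sigma_j=1$ for odd $j$. Define the affine functions
$$b_j(x)=4^{-j}\big(1+(1-2\sigma_j)(x^{(0)}-\sigma_j)\big).$$
On $C$ we have $b_j(x)=4^{-j}(1+|x^{(0)}-\sigma_j|)$, so $0<b_{j+1}<b_j\le2$ and $b_j\to0$.

First, we prescribe the answers to the queries. Start with $j(1)=0$ and $k_0=0$. Given the query $v_n\in\ell^2$, choose $k_n>k_{n-1}$ with $2^{n+2}v_n^{(k_n)}\le\frac12 4^{-n}$, and put
$$f_n(x)=b_{j(n)}(x)+4^{-n}-2^{n+2}x^{(k_n)}.$$
Answer with $\nabla f_i$, where $i$ is the smallest index in $\{1,\dots,n\}$ that maximizes $f_i(v_n)$. The method then outputs $x_n$. Set $j(n+1)=j(n)+1$ if $|x_n^{(0)}-\sigma_{j(n)}|<1/3$, and $j(n+1)=j(n)$ otherwise.

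Next, we define $A$. If $j(n)$ is eventually equal to some $J$, put $f_0=b_J$ and $\sigma=\sigma_J$. Otherwise put $f_0=0$ and $\sigma=0$. In both cases $b_{j(n)}$ decreases to $f_0$ on $C$, so $\limsup_nf_n(x)\le f_0(x)$ for $x\in C$. Consequently the supremum
$$f(x)=\sup_{n\ge0}f_n(x)$$
is finite and attained at every $x\in C$. Let $Ax=\nabla f_i$, where $i\ge0$ is the smallest index attaining it. The function $f$ is convex and lower semicontinuous, and
$$f(y)\ge f(x)+\langle Ax,y-x\rangle\qquad(x,y\in C).\tag{3.4}$$
So $A$ is monotone. For $m>n$, and also for $m=0$,
$$f_m(v_n)\le b_{j(n)}(v_n)+\tfrac14 4^{-n}<f_n(v_n).$$
Hence $Av_n$ is the answer given at step $n$, and $\{x_n\}$ is the output of the method applied to $A$.

To prove (i), consider $z=\sigma e_0+\sum_{n\ge1}2^{-n}e_{k_n}\in C$. For $n\ge1$,
$$f_n(z)\le2+\tfrac14-4<0\le f_0(z).$$
Thus $f(z)=f_0(z)=\min_Cf_0$. It follows that $z$ minimizes $f$, and that every minimizer $x$ of $f$ satisfies $f(x)=f_0(x)=\min_Cf_0$. At such a point $Ax=\nabla f_0$, so $x\in VI(C,A)$. Together with (3.4), this gives
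$$VI(C,A)=\operatorname{argmin}_Cf\neq\emptyset.$$

Monotonicity gives one inclusion in (2.3). For the other, let $p$ belong to the right-hand side of (2.3), and put $y_t=p+t(z-p)$ for $0<t<1$. Then $\langle Ay_t,z-y_t\rangle\ge0$, so $f(y_t)\le f(z)$ by (3.4). Letting $t\to0$, lower semicontinuity gives $f(p)\le f(z)$. So $p\in VI(C,A)$.

Finally, we prove (ii). If $j(n)$ is eventually equal to $J$, then every solution has zeroth coordinate $\sigma_J$, while $|x_n^{(0)}-\sigma_J|\ge1/3$ for all large $n$. If $j(n)\to\infty$, then $x_n^{(0)}$ is infinitely often below $1/3$ and infinitely often above $2/3$. In neither case does $\{x_n\}$ converge weakly to a solution. □
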